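\documentclass[onefignum,onetabnum]{siamart220329}
\usepackage{amsfonts}
\newsiamremark{remark}{Remark}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\headers{Growth of Compact Matrices}{}

\title{Logarithmic Bounds for Compact Matrices with Stored Update Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compact representations of the Dennis--Mor\'e rank-2 updates contain one free vector for each secant pair. A limited-memory method stores this vector once, and reuses it while the initial matrix changes and old pairs are discarded. We ask how small the free vectors can keep the spectral norm, in the worst case over pairs with $\|s\|\le\|y\|$ and initial matrices of norm at most one. With memory $l$, Greenstadt's choice gives growth of order $\sqrt{l}$. We construct inexpensive vectors that give $\mathcal{O}(\log l)$ while the memory fills and $\mathcal{O}(\log^2 l)$ at all later iterations. Conversely, in dimension $d\ge 3l$, every choice that does not see future pairs can be forced to $\Omega(\log l/\log\log l)$ before any pair is discarded. Hence no such choice has a bound independent of the memory. Our matrices may be indefinite. For $d\ge 6l$, every such choice that preserves semidefiniteness on a fixed class of well-conditioned pairs has exponential growth.
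\end{abstract}

\begin{keywords}
compact representation, limited-memory, quasi-Newton, rank-2 updates, Greenstadt update, PSB, lower bounds, triangular truncation
\end{keywords}

\begin{MSCcodes}
15A60, 65F35, 65K05, 90C53
\end{MSCcodes}

\section{Introduction}
Many large data-fitting tasks lead to the problem
\begin{equation*}
\underset{w\in\mathbb{R}^d}{\text{ minimize }} f(w),
\end{equation*}
where the gradient of $f$ can be evaluated but its Hessian is too expensive. Limited-memory quasi-Newton methods, such as L-BFGS (Liu and Nocedal \cite{LiuN89}), estimate the Hessian or its inverse from the last $l$ steps. The compact representations of Byrd, Nocedal and Schnabel \cite{ByrNS94} write this estimate as an initial matrix plus a term of low rank. Related formulas are available for the Broyden class (DeGuchy, Erway and Marcia \cite{DeGuchyEM18}) and for the Powell-Symmetric-Broyden (PSB) update (Kanzow and Steck \cite{KanzowS23}).

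Brust \cite{Brust24} derives compact representations for the general rank-2 updates of Dennis and Mor\'e \cite{DennisM77}. These contain an arbitrary vector at each step, so that every choice of the vectors defines a limited-memory method. It is natural to ask how much can be gained from this freedom. We study the size of the resulting matrices, which enters the standard analyses of both line-search and trust-region methods. A suitable choice reduces the worst-case growth to a power of $\log l$, and no choice removes it.

\subsection{Notation}
Vectors are lower case and matrices upper case Roman letters. Scalars other than integers are Greek letters. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is the $i$th column of $I$. A \emph{dyadic interval} of length $2^r$ is a set of integers $\{t2^r,\ldots,(t+1)2^r-1\}$ with $t\ge0$.

\section{Rank-2 Updates}
For iterates $w_i$ with gradients $g_i$, let $s_i=w_{i+1}-w_i$ and $y_i=g_{i+1}-g_i\neq0$. Given a symmetric $H$, a pair $(s,y)$ and a vector $v$ with $v^Ty\ne0$, the inverse update in \cite{DennisM77} is
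\begin{equation}
\label{eq:upd}
H_+=H+\frac{rv^T+vr^T}{v^Ty}-\frac{r^Ty}{(v^Ty)^2}vv^T,\qquad r=s-Hy.
\end{equation}
The choice $v=s$ gives BFGS, and $v=y$ gives the update of Greenstadt \cite{Greenstadt70}. The direct update for $B$ follows from the interchanges $H\leftrightarrow B$, $s\le�rightarrow y$ and $v\leftrightarrow c$, under which Greenstadt's update becomes PSB. Rescaling $v$, or rescaling the pair $(s,y)$, does not change eq.~\eqref{eq:upd}. Moreover,
\begin{equation}
\label{eq:char}
H_+y=s,\qquad z^TH_+z=z^THz\quad\text{whenever } v^Tz=0.
\end{equation}

\subsection{Compact Representation}
\label{sec:compact}
Let $H_{j,k}[H_0]$ be the result of applying the updates with indices $j,\ldots,k-1$ to $H_0$. Collect the vectors with these indices in $S$, $Y$ and $V$, and let $Z=S-H_0Y$. Then \cite[Theorem 3.1]{Brust24} states that
\begin{equation}
\label{eq:compact}
H_{j,k}[H_0]=H_0+\bmat{V&Z}\bmat{0&R^{VY}\\(R^{VY})^T&R+R^T-D-Y^TH_0Y}^{-1}\bmat{V^T\\Z^T}.
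\end{equation}
Here $R^{VY}$ and $R$ are the upper triangular parts of $V^TY$ and $S^TY$, and $D$ is the diagonal of $S^TY$.

The limited-memory scheme in \cite{Brust24} appends one column to each of $S$, $Y$ and $V$ per iteration, and deletes the oldest column once $l$ are stored. We write $S_k$, $Y_k$, $V_k$ and $R_k^{VY}$ for the stored arrays at iteration $k$. With the standard scaling, the scheme produces
\begin{equation}
\label{eq:scheme}
H_k=H_{j,k}[\gamma_kI],\qquad j=\max(0,k-l),\qquad \gamma_k=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}},\qquad k\ge1.
\end{equation}
A \emph{rule} is any way of choosing $v_k$, with $v_k^Ty_k\ne0$, from the pairs with indices $0,\ldots,k$. It may use unlimited computation and storage. As in \cite{Brust24}, a vector is not revised after it has been stored.

For $\mu\in\mathbb{R}$ and $\tau>0$, we call pairs and symmetric initial matrices \emph{admissible} if
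\begin{equation}
\label{eq:adm}
\|s_i-\mu y_i\|\le\tau\|y_i\|,\qquad\|H_0-\mu I\|\le\tau.
\end{equation}
The pairs are admissible when all inverse Hessians of $f$ have their eigenvalues in $[\mu-\tau,\mu+\tau]\subset(0,\infty)$. For the direct update and $\mu=0$, a Lipschitz continuous gradient suffices. Admissible pairs always give an admissible $\gamma_kI$.

We use three elementary consequences of eq.~\eqref{eq:upd}.
\begin{itemize}
\item \emph{Normalization.} For fixed $v_i$, replacing $s_i$ by $\mu y_i+\tau s_i$ and $H_0$ by $\mu I+\tau H_0$ replaces each updated matrix $H$ by $\mu I+\tau H$. Thus proofs may assume that $\mu=0$ and $\tau=1$.
\item \emph{Dependence on $H_0$.} With $T_i=I-y_iv_i^T/v_i^Ty_i$ and $T_{j,k}=T_j\cdots T_{k-1}$,
\begin{equation}
\label{eq:affine}
H_{j,k}[H_0]=H_{j,k}[0]+T_{j,k}^TH_0T_{j,k}.
\end{equation}
\item \emph{Padding.} If $y$ is orthogonal to all earlier $s_i$, $y_i$ and $v_i$, then $H_{j,k}[\gamma I]y=\gamma y$. Appending the pair $(\gamma y,y)$ therefore leaves $H_{j,k}[\gamma I]$ unchanged, whatever $v$ is, and it sets the standard scaling to $\gamma$.
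\end{itemize}

\subsection{Known Bounds}
The trace and determinant argument in \cite{LiuN89} bounds the inverse L-BFGS matrices by a quantity that is exponential in $l$. More recently, Li \cite{Li26} bounds the condition number of safeguarded L-BFGS matrices, and Diouane et \emph{al.} \cite{DiouaneHKO26} bound limited-memory matrices within a trust-region analysis. Leconte and Orban \cite{LeconteO23} review growth conditions for full-memory updates.

For comparison we record the growth of Greenstadt's update, using the Frobenius norm argument familiar from Broyden, Dennis and Mor\'e \cite{BroydenDM73}. Let $\mu=0$, $\tau=1$, $\|y\|=1$ and $v=y$. Then $T=I-yy^T$ is an orthogonal projector, and
\begin{equation*}
H_+=THT+\big(sy^T+ys^T-(s^Ty)yy^T\big).
\end{equation*}
The two terms are orthogonal in the Frobenius inner product, so $\|H_+\|_F^2\le\|H\|_F^2+2$. By eq.~\eqref{eq:affine},
\begin{equation}
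\label{eq:green}
\|H_{j,k}[H_0]\|\le1+\sqrt{2l},\qquad k-j\le l.
\end{equation}
The pairs $(s_i,y_i)=(e_1,e_{i+2})$ give $\|H_l\|=\sqrt l$. We know of no earlier rule with smaller growth in the scheme \eqref{eq:scheme}, and of no earlier lower bound that grows with $l$ and applies to all rules.

\subsection{Contributions}
For admissible data, \cref{thm:upper} gives an explicit rule with growth $\mathcal{O}(\log l)$ for $k\le l$ and $\mathcal{O}(\log^2l)$ for all $k$. It uses only arrays that eq.~\eqref{eq:compact} already stores. \Cref{thm:lower} shows that, for $d\ge3l$, every rule has growth $\Omega(\log l/\log\log l)$ at some $k\le l$. Thus the construction is optimal up to a factor $\log\log l$ while the memory fills, and up to one further logarithm afterwards. We also treat the direct update, realize the pairs of the lower bound by a convex function, and show that preserving semidefiniteness can force exponential growth.

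The bounds are worst-case statements over sequences of pairs. We do not require that the steps be generated by a particular optimization algorithm.

\section{Growth of Compact Matrices}
Let $n=\lfloor\log_2l\rfloor+1$, and let $\mathcal{D}$ be the set of dyadic intervals of lengths $1,2,\ldots,2^{n-1}$. Define
\begin{equation*}
\omega_{ik}=\frac{1}{3n}\,\#\{J\in\mathcal{D}: i\in J\text{ and }k\in J\},\qquad \widehat s_i=\frac{s_i-\mu y_i}{\tau}.
\end{equation*}
Our rule corrects Greenstadt's vector by a combination of the stored vectors. We set $v_0=y_0$ and
\begin{equation}
\label{eq:rule}
v_k=y_k-V_k(R_k^{VY})^{-T}b_k,\qquad (b_k)_i=\omega_{ik}\big(y_i^Ty_k+\widehat s_i^{\,T}\widehat s_k\big),
\end{equation}
where $\max(0,k-l)\le i<k$.

\begin{theorem}
\label{thm:upper}
For any $d,l\ge1$ and any admissible pairs, the rule \eqref{eq:rule} is well defined and satisfies $\|v_k-y_k\|\le\sqrt{2/3}\,\|y_k\|$. For every admissible $H_0$,
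\begin{align*}
\|H_{0,k}[H_0]-\mu I\|&\le20\,n\,\tau &&\text{if } 0<k\le l,\\
\|H_{j,k}[H_0]-\mu I\|&\le10\,n(n+1)\,\tau &&\text{if } 0<k-j\le l.
\end{align*}
\end{theorem}

The proof combines two ideas from other settings. One is an energy balance of the type used for adaptive filters by Hassibi, Sayed and Kailath \cite{HassibiSK96}. The other is the dyadic decomposition behind the Rademacher--Menshov inequality and the logarithmic bound for triangular truncation (Kwapie\'n and Pe{\l}czy\'nski \cite{KwapienP70}).

\begin{proof}
Assume that $\mu=0$ and $\tau=1$, so that $\widehat s_i=s_i$.

\emph{Step 1: a backward sweep.} Suppose that $v_i^Ty_i\ne0$ for $i<k$. For $x\in\mathbb{R}^d$, put $x_k=x$ and
\begin{equation*}
\alpha_i=\frac{v_i^Tx_{i+1}}{v_i^Ty_i},\qquad x_i=x_{i+1}-\alpha_iy_i,\qquad i=k-1,\ldots,0.
\end{equation*}
Then $v_i^Tx_i=0$, that is, $v_i^Tx=\sum_{t=i}^{k-1}(v_i^Ty_t)\alpha_t$. Hence the $\alpha_i$ with stored indices are the entries of $(R_k^{VY})^{-1}V_k^Tx$.

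Let $a_i$ be the vector with one block for each $J\in\mathcal{D}$. This block is $(3n)^{-1/2}(s_i,y_i)\in\mathbb{R}^{2d}$ if $i\in J$, and zero otherwise. Exactly $n$ blocks are nonzero, so
\begin{equation*}
\|a_i\|^2\le\tfrac23\|y_i\|^2,\qquad a_i^Ta_k=\omega_{ik}(y_i^Ty_k+s_i^Ts_k).
\end{equation*}
Since $2^{n-1}\le l$, we have $\omega_{ik}=0$ for $k-i\ge l$. Therefore eq.~\eqref{eq:rule} says that
\begin{equation}
\label{eq:dual}
v_k^Tx=y_k^Tx-a_k^Th_k,\qquad\text{where } h_i=\sum_{t<i}\alpha_ta_t.
\end{equation}

\emph{Step 2: the energy balance.} The sweep that starts from $x_i$ at index $i$ has the same coefficients $\alpha_0,\ldots,\alpha_{i-1}$. Thus eq.~\eqref{eq:dual} at index $i$ turns $v_i^Tx_i=0$ into $y_i^Tx_i=a_i^Th_i$. In the squares of $x_{i+1}=x_i+\alpha_iy_i$ and $h_{i+1}=h_i+\alpha_ia_i$ the cross terms are then equal, and
\begin{equation*}
\|x_{i+1}\|^2-\|h_{i+1}\|^2=\|x_i\|^2-\|h_i\|^2+\alpha_i^2\big(\|y_i\|^2-\|a_i\|^2\big).
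\end{equation*}
Because $h_0=0$, it follows that $\|h_k\|\le\|x\|$. Now eq.~\eqref{eq:dual} gives $\|v_k-y_k\|\le\|a_k\|\le\sqrt{2/3}\,\|y_k\|$. In particular $v_k^Ty_k>0$, and the rule is well defined by induction.

From now on let $\|x\|=1$. Put $p_i=\alpha_is_i$, $q_i=\alpha_iy_i$ and $z_i=(p_i,q_i)$ for $i<k$, and let these vectors be zero for $i\ge k$. Write $p(J)$, $q(J)$ and $z(J)$ for their sums over $J$. The inequality $\|h_k\|\le1$ becomes
\begin{equation}
\label{eq:energy}
\sum_{J\in\mathcal{D}}\|z(J)\|^2\le3n.
\end{equation}

\emph{Step 3: the quadratic form.} By eq.~\eqref{eq:char}, the update with index $i$ satisfies
\begin{equation*}
x_{i+1}^TH_+x_{i+1}=x_i^THx_i+2p_i^Tx_{i+1}-p_i^Tq_i.
\end{equation*}
Sum over $W=\{j,\ldots,k-1\}$ and use $x_{i+1}=x-\sum_{t>i}q_t$. With $p=p(W)$ and $q=q(W)$, we obtain
\begin{equation}
\label{eq:form}
x^TH_{j,k}[H_0]x=(x-q)^TH_0(x-q)+2p^Tx-p^Tq-\sigma(W),
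\end{equation}
where
\begin{equation*}
\sigma(J)=\sum_{i,t\in J,\ i<t}\big(p_i^Tq_t-p_t^Tq_i\big).
\end{equation*}

\emph{Step 4: dyadic decomposition.} Starting at $j$, at most $n-1$ consecutive dyadic intervals of increasing lengths lead to a multiple of $2^{n-1}$. Two further intervals of length $2^{n-1}$ reach beyond $k-1$, since $2^n>l$. So $W$ is covered by consecutive intervals $J_1,\ldots,J_m\in\mathcal{D}$ that begin at $j$. Here $2\le m\le n+1$, and $m=2$ if $j=0$. Put $\zeta=3nm\ge6$. The Cauchy--Schwarz inequality and eq.~\eqref{eq:energy} give $\|p\|^2+\|q\|^2\le\zeta$.

If an interval $J$ precedes $J'$, the terms of $\sigma$ with $i\in J$ and $t\in J'$ add up to
\begin{equation*}
p(J)^Tq(J')-p(J')^Tq(J).
\end{equation*}
In absolute value this is at most $\frac12(\|z(J)\|^2+\|z(J')\|^2)$. Any two indices $i<t$ in $W$ lie either in two different intervals of the cover, or in the two halves of exactly one dyadic subinterval of some $J_r$. When we group the terms accordingly, each $J_r$ occurs $m-1$ times, and each of its proper dyadic subintervals occurs once. Hence $|\sigma(W)|\le\zeta/2$ by eq.~\eqref{eq:energy}. Finally, eq.~\eqref{eq:form} yields
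\begin{equation*}
|x^TH_{j,k}[H_0]x|\le(1+\|q\|)^2+2\|p\|+\|p\|\|q\|+\frac{\zeta}{2}\le1+2\sqrt{2\zeta}+2\zeta\le\frac{10}{3}\zeta.
\end{equation*}
The right hand side is $10nm$, which proves both bounds.
\end{proof}

The next theorem shows that nearly logarithmic growth occurs for every rule.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $l_0$ with the following property. Let $l\ge l_0$, $d\ge3l$, $\mu\in\mathbb{R}$ and $\tau>0$. For every rule there are admissible pairs and an index $k\le l$ such that the matrix in eq.~\eqref{eq:scheme} satisfies
\begin{equation*}
\|H_k-\mu I\|\ge\frac{\tau\ln l}{4000\ln\ln l}.
\end{equation*}
\end{theorem}

We will choose pairs so that a sum of resolvent forms increases for as long as the matrices stay below a threshold $\kappa\ge100$. Fix an odd integer $m\in[64\kappa,66\kappa]$, and put
\begin{equation*}
\epsilon=\frac{1}{32m\kappa^4},\qquad\delta_i=i\epsilon\le\frac{1}{16\kappa^4},\qquad1\le i\le2m.
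\end{equation*}
Call two symmetric matrices $(E,G)$ \emph{safe} if $\|E\|\le\kappa$ and $0\preceq G\preceq\kappa I$. For safe $(E,G)$ and $u\in\mathbb{R}^d$, define
\begin{equation}
\label{eq:pot}
A_i=I-\frac{1}{2\kappa}G-\delta_iE,\qquad x_i=A_i^{-1}u,\qquad\phi=\sum_{i=1}^{2m}u^Tx_i.
\end{equation}
Then $A_i\succeq\frac14I$, so that $\phi\le8m\|u\|^2$. The increase of $\phi$ will be bounded below by a least-squares residual, which the following lemma keeps away from zero.

\begin{lemma}
\label{lem:res}
Let $(E,G)$ be safe and $u\ne0$. There is an $\bar s\in\operatorname{span}\{x_1,\ldots,x_{2m}\}$ with $\|\bar s\|=\frac12$ such that
\begin{equation*}
\sum_{i=1}^{2m}\big((\bar y-\delta_i\bar s)^Tx_i\big)^2\ge2\epsilon^{4m}\phi\qquad\text{whenever }\|\bar y\|\le1.
\end{equation*}
\end{lemma}
\begin{proof}
See \cref{app:res}.
\end{proof}

\begin{proof}[Proof of \cref{thm:lower}]
Assume that $\mu=0$ and $\tau=1$. Let $\kappa=\ln l/(2000\ln\ln l)$, with $l_0$ so large that $\kappa\ge100$. Then $l\ge\kappa^{2000\kappa}$. We follow the quantities
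\begin{equation*}
E_k=H_{0,k}[0],\qquad G_k=T_{0,k}^TT_{0,k},\qquad u_k=T_{0,k}^Te_1,
\end{equation*}
starting from $E_0=0$, $G_0=I$ and $u_0=e_1$. As long as $(E_k,G_k)$ is safe, let $\phi_k$ be given by eq.~\eqref{eq:pot}. Since $\|u_k\|^2\le\|G_k\|$,
\begin{equation}
\label{eq:range}
\phi_0\ge2m,\qquad\phi_k\le8m\kappa.
\end{equation}
Suppose that $k\le l-2$, that $(E_k,G_k)$ is safe and that $\phi_k>0$. We construct a pair such that, for every $v_k$, either $(E_{k+1},G_{k+1})$ is not safe or
\begin{equation}
\label{eq:gain}
\phi_{k+1}\ge(1+\epsilon^{4m})\phi_k.
\end{equation}
In Steps 1--3 we omit the index $k$ and write $+$ for $k+1$.

\emph{Step 1: the next pair.} Let $\mathcal{U}$ be the span of $e_1$ and all earlier $s_i$, $y_i$ and $v_i$. Its dimension is at most $3k+1$, so there are orthonormal vectors $q_1,q_2\perp\mathcal{U}$. On $\mathcal{U}^\perp$ we have $E=0$ and $G=I$. Thus $\mathcal{U}$ is invariant under both matrices, and it contains $u$ and all $x_i$.

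Take $\bar s$ from \cref{lem:res}. Let $\bar y$ minimize the sum in that lemma over all $\bar y\in\mathcal{U}$ with $\|\bar y\|^2\le1-1/(4\kappa^2)$. Set
\begin{equation*}
y=\bar y+\eta q_1,\qquad s=\bar s+\tfrac12q_2,\qquad\eta=\sqrt{1-\|\bar y\|^2}\ge\frac{1}{2\kappa}.
\end{equation*}
Then $\|s\|\le\|y\|=1$. Put $\psi_i=(y-\delta_is)^Tx_i=(\bar y-\delta_i\bar s)^Tx_i$. The optimality condition for $\bar y$ is
\begin{equation}
\label{eq:kkt}
\sum_i\psi_ix_i=-\lambda\bar y,\qquad\lambda\ge0,\qquad\lambda=0\ \text{ unless }\ \eta=\frac{1}{2\kappa}.
\end{equation}
The rule now chooses $v$, which we scale so that $v^Ty=1$. Assume that $(E_+,G_+)$ is safe.

\emph{Step 2: a sign condition.} Let $r=s-Ey$ and $\widetilde r=r-\frac12(r^Ty)v$, so that $E_+=E+v\widetilde r^{\,T}+\widetilde rv^T$. We have $r^Tq_1=0$ and $r^Tq_2=\frac12$. Therefore the compression of $E_+$ to $\operatorname{span}\{q_1,q_2\}$ has determinant
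\begin{equation*}
-\big((v^Tq_1)(\widetilde r^{\,T}q_2)-(v^Tq_2)(\widetilde r^{\,T}q_1)\big)^2=-\tfrac14(v^Tq_1)^2.
\end{equation*}
Since $\|E_+\|\le\kappa$, this implies $|v^Tq_1|\le2\kappa$. If $\lambda>0$, then $v^T\bar y=1-v^Tq_1/(2\kappa)\ge0$. So in all cases eq.~\eqref{eq:kkt} gives
\begin{equation}
\label{eq:sign}
\sum_i\psi_i\,v^Tx_i\le0.
\end{equation}

\emph{Step 3: the increase.} Fix $i$, and let $A_i^+$ be the matrix in eq.~\eqref{eq:pot} for $(E_+,G_+)$. Put
\begin{equation*}
\alpha=v^Tx_i,\qquad z=x_i-\alpha y,\qquad\theta=1-\delta_is^Ty\in(0,2].
\end{equation*}
Then $v^Tz=0$, so the new projector $T=I-yv^T$ satisfies $Tz=z$ and $Ty=0$. From $G_+=T^TGT$, $u_+=T^Tu$ and eq.~\eqref{eq:char},
\begin{equation*}
A_i^+y=y-\delta_is,\qquad z^TA_i^+z=z^TA_iz,\qquad u_+^Tz=u^Tz,\qquad u_+^Ty=0.
\end{equation*}
In particular $y^TA_i^+y=\theta$ and $y^TA_i^+z=\psi_i-\alpha\theta$. Because $A_i^+$ is positive definite,
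\begin{align*}
u_+^T(A_i^+)^{-1}u_+&\ge\max_{\xi\in\mathbb{R}}\big\{2u_+^T(z+\xi y)-(z+\xi y)^TA_i^+(z+\xi y)\big\}\\
&=2u^Tz-z^TA_iz+(\psi_i-\alpha\theta)^2/\theta\\
&=u^Tx_i+\psi_i^2/\theta-2\alpha\psi_i+\alpha^2(\theta-y^TA_iy).
\end{align*}
The last term is nonnegative. Indeed, $y^TGy\ge\eta^2$, and hence
\begin{equation*}
\theta-y^TA_iy=\frac{y^TGy}{2\kappa}+\delta_i(y^TEy-s^Ty)\ge\frac{1}{8\kappa^3}-\frac{\kappa+1}{16\kappa^4}\ge0.
\end{equation*}
Summing over $i$ and using eq.~\eqref{eq:sign} gives $\phi_+\ge\phi+\frac12\sum_i\psi_i^2$. Now eq.~\eqref{eq:gain} follows from \cref{lem:res}.

\emph{Step 4: counting the steps.} Suppose that the matrices with indices $0,\ldots,k$ are all safe. Then eqs.~\eqref{eq:range} and \eqref{eq:gain} imply $k\epsilon^{4m}\le4\kappa$. Since $\epsilon^{-1}\le2112\kappa^5\le\kappa^7$ and $4m\le264\kappa$,
\begin{equation*}
k\le4\kappa^{1848\kappa+1}\le l-2.
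\end{equation*}
Thus $(E_k,G_k)$ fails to be safe for some $k\le l-1$. Then $\|E_k+\gamma G_k\|>\kappa/2$ for $\gamma=0$ or for $\gamma=1$. By eq.~\eqref{eq:affine} this matrix is $H_{0,k}[\gamma I]$. Padding with one pair $(\gamma y,y)$ gives $H_{k+1}=H_{0,k}[\gamma I]$, which completes the proof.
\end{proof}

\subsection{Implications}
We first observe that the growth in \cref{thm:lower} comes from reusing the vectors with a new initial matrix.

\begin{remark}
For a single recursion from a known $H_0$, a constant bound is possible, much as for the norm-preserving dilations of Davis, Kahan and Weinberger \cite{DavisKW82}. Let $\|s\|\le\|y\|=1$ and $\|H\|\le2$, and take $v=y-\frac14Hs$. Put $X=2I\pm H$ and $X_+=2I\pm H_+$. If $v^Tz=0$, then $y^TX_+z=\pm\frac12s^TXz$, and so $(y^TX_+z)^2\le z^TXz=z^TX_+z$. Since $y^TX_+y\ge1$, it follows that $X_+\succeq0$ for both signs. Hence $\|H_+\|\le2$.
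\end{remark}

Both theorems carry over to the direct update by interchanging variables. The next corollary shows that no Lipschitz constant has to be known in advance. We write $B_{j,k}[B_0]$ for the direct analogue of $H_{j,k}[H_0]$. The matrix $C_k$ holds the stored vectors $c_i$, and $R_k^{CS}$ is the upper triangular part of $C_k^TS_k$.

\begin{corollary}
\label{cor:direct}
Let $s_i\ne0$ and $\|y_i\|\le\tau_i\|s_i\|$, where $0<\tau_0\le\tau_1\le\cdots$. Set $c_0=s_0$ and
\begin{equation*}
c_k=s_k-C_k(R_k^{CS})^{-T}b_k,\qquad(b_k)_i=\omega_{ik}\Big(s_i^Ts_k+\frac{y_i^Ty_k}{\tau_i\tau_k}\Big).
\end{equation*}
Then $\|B_{j,k}[B_0]\|\le10n(n+1)(\tau_{k-1}+\|B_0\|)$ for all symmetric $B_0$ and $0<k-j\le l$.
\end{corollary}
\begin{proof}
See \cref{app:cor}.
\end{proof}

The pairs in the lower bound can come from a convex function whose condition number is arbitrarily close to one.

\begin{corollary}
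\label{cor:convex}
There is an absolute constant $\beta_0$ such that the following holds for $\mu=1$ and $0<\tau<1/\beta_0$. The pairs in \cref{thm:lower} can be taken as the consecutive differences of points and gradients of a strongly convex $C^\infty$ function $f$ with $\|\nabla^2f(w)^{-1}-I\|\le\beta_0\tau$ for all $w$.
\end{corollary}
\begin{proof}
See \cref{app:cor}.
\end{proof}

Like Greenstadt's update, the rule \eqref{eq:rule} can produce indefinite matrices. The next result shows that a rule with subexponential growth must allow this. It applies to BFGS in particular.

\begin{proposition}
\label{prop:psd}
Let $l\ge2$ and $d\ge6l$. Suppose that a rule makes every $H_k$ in eq.~\eqref{eq:scheme} positive semidefinite whenever all pairs satisfy $s_i^Ty_i\ge\frac14\|y_i\|^2$ and $\|s_i\|\le4\|y_i\|$. Then $\|H_l\|\ge3\cdot4^{l-2}$ for some sequence of such pairs.
\end{proposition}
\begin{proof}
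See \cref{app:psd}.
\end{proof}

On the same class of pairs, \cref{thm:upper} with $\mu=0$ and $\tau=4$ gives $\|H_k\|\le40n(n+1)$.

\subsection{Limited-Memory Updating}
The vector $b_k$ in eq.~\eqref{eq:rule} is obtained by weighting the entries of
\begin{equation*}
Y_k^T\big(y_k-\mu\widehat s_k/\tau\big)+S_k^T\widehat s_k/\tau.
\end{equation*}
One triangular solve and one product with $V_k$ then give $v_k$. This takes $3ld+\mathcal{O}(d+l^2)$ multiplications. No further history has to be stored, and the column and product updates in \cite{Brust24} apply without change.

\section{Conclusion}
For admissible pairs and $d\ge3l$, the smallest worst-case growth that stored update vectors can achieve lies between the orders $\log l/\log\log l$ and $\log^2l$. Before pairs are discarded, the upper bound is of order $\log l$. We have not closed either gap. The constants are not optimized, and the results concern the order of growth. For the small memories used in practice, the elementary bound \eqref{eq:green} is smaller than the bounds in \cref{thm:upper}. We have not tested the rule \eqref{eq:rule} numerically.

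\appendix
\section{Proof of \cref{lem:res}}
\label{app:res}
\begin{proof}
We look for coefficients $\nu_i$ such that $\sum_i\nu_i\delta_ix_i$ is much longer than $\sum_i\nu_ix_i$. They come from the partial fractions of one of two rational functions.

\emph{Two rational functions.} Let $\beta=m/(2\kappa)\ge32$. Since $m$ is odd,
\begin{equation*}
\pi(\xi)=\frac{\sin m\theta}{m\sin\theta},\qquad\xi=2\kappa\sin\theta,
\end{equation*}
defines a polynomial of degree $m-1$ with $\pi(0)=1$. For $|\xi|\le2\kappa$ it satisfies $|\pi|\le1$ and $|\beta\xi\pi|\le1$. On the same interval,
\begin{equation*}
\chi(\xi)=\prod_{i=1}^{2m}(1-\delta_i\xi)\ge1-\frac{m}{4\kappa^3}\ge\frac12.
\end{equation*}
Define
\begin{equation*}
\rho_1=\frac{\pi}{\chi},\qquad\rho_2=\frac{\beta\xi\pi^2}{\chi},\qquad\widetilde\rho_r(\xi)=\frac{\rho_r(\xi)-\rho_r(0)}{\xi},\qquad r=1,2.
\end{equation*}
Then $\widetilde\rho_1=(\rho_1-1)/\xi$ and $\widetilde\rho_2=\beta\pi\rho_1$. For $0<|\xi|\le2\kappa$ we have $1/|\xi|\ge\beta|\pi|$, and therefore
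\begin{equation*}
\widetilde\rho_1^{\,2}+\widetilde\rho_2^{\,2}\ge\beta^2\pi^2\big((\rho_1-1)^2+\rho_1^2\big)\ge512\pi^2,\qquad\rho_1^2+\rho_2^2\le8\pi^2.
\end{equation*}
Also $\widetilde\rho_1^{\,2}+\widetilde\rho_2^{\,2}\ge1/(16\kappa^2)$. This follows from the last display if $|\pi|\ge\frac14$, and from $|\rho_1|\le\frac12$ otherwise. Averaging the two lower bounds, and using continuity at zero, gives
\begin{equation}
\label{eq:scalar}
\widetilde\rho_1^{\,2}+\widetilde\rho_2^{\,2}-32(\rho_1^2+\rho_2^2)\ge\frac{1}{32\kappa^2}\qquad\text{for }|\xi|\le2\kappa.
\end{equation}

\emph{Partial fractions.} The numerator $\pi_r=\rho_r\chi$ has degree at most $2m-1$. Hence
\begin{equation*}
\rho_r=\sum_i\frac{\nu_{ri}}{1-\delta_i\xi},\qquad\widetilde\rho_r=\sum_i\frac{\nu_{ri}\delta_i}{1-\delta_i\xi},\qquad\nu_{ri}=\frac{\delta_i^{2m-1}\pi_r(1/\delta_i)}{\prod_{t\ne i}(\delta_i-\delta_t)}.
\end{equation*}
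By Chebyshev's inequality \cite{Rivlin90}, a real polynomial of degree at most $t$ that is bounded by one on $[-1,1]$ is bounded by $(2|\xi|)^t$ at real $|\xi|\ge1$. Since $|\pi_r|\le1$ on $[-2\kappa,2\kappa]$, we get $|\pi_r(1/\delta_i)|\le(\kappa\delta_i)^{1-2m}$. It follows that $|\nu_{ri}|\le\epsilon^{1-2m}$.

\emph{The vector $\bar s$.} Let $N=(I-G/(2\kappa))^{-1/2}$ and $X=NEN$. Then $I\preceq N\preceq\sqrt2I$, $\|X\|\le2\kappa$ and $x_i=N(I-\delta_iX)^{-1}Nu$. Put
\begin{equation*}
a_r=\sum_i\nu_{ri}x_i=N\rho_r(X)Nu,\qquad b_r=\sum_i\nu_{ri}\delta_ix_i=N\widetilde\rho_r(X)Nu.
\end{equation*}
Apply eq.~\eqref{eq:scalar} to the eigenvalues of the symmetric matrix $X$. This gives
\begin{equation*}
\sum_{r=1}^2\big(\|b_r\|^2-16\|a_r\|^2\big)\ge\sum_{r=1}^2\big(\|\widetilde\rho_r(X)Nu\|^2-32\|\rho_r(X)Nu\|^2\big)\ge\frac{\|u\|^2}{32\kappa^2}.
\end{equation*}
For one value of $r$ we thus have both $\|b_r\|\ge4\|a_r\|$ and $\|b_r\|^2\ge\|u\|^2/(64\kappa^2)$. Take $\bar s=b_r/(2\|b_r\|)$. For $\|\bar y\|\le1$, the numbers $\psi_i=(\bar y-\delta_i\bar s)^Tx_i$ satisfy
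\begin{equation*}
\Big|\sum_i\nu_{ri}\psi_i\Big|=\big|\bar y^Ta_r-\tfrac12\|b_r\|\big|\ge\tfrac14\|b_r\|.
\end{equation*}
Finally, the Cauchy--Schwarz inequality, $\phi\le8m\|u\|^2$ and $\epsilon^{-2}=1024m^2\kappa^8$ yield
\begin{equation*}
\sum_i\psi_i^2\ge\frac{\epsilon^{4m-2}\|u\|^2}{2048\,m\kappa^2}\ge\frac{\kappa^6}{16}\epsilon^{4m}\phi\ge2\epsilon^{4m}\phi.
\end{equation*}
\end{proof}

\section{Proofs of \cref{cor:direct,cor:convex}}
\label{app:cor}
\begin{proof}[Proof of \cref{cor:direct}]
Let $\widehat B_{j,k}$ denote the matrices obtained when $y_i$ is replaced by $y_i/\tau_i$. For these data the $c_i$ are the vectors of \cref{thm:upper} in direct form, with $\mu=0$ and $\tau=1$. For fixed $s_i$ and $c_i$, the matrix $B_{j,k}[0]$ is linear in $(y_j,\ldots,y_{k-1})$. Hence
\begin{equation*}
B_{j,k}[0]=\tau_j\widehat B_{j,k}[0]+\sum_{t=j+1}^{k-1}(\tau_t-\tau_{t-1})\widehat B_{t,k}[0],
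\end{equation*}
which has norm at most $10n(n+1)\tau_{k-1}$. By the direct form of eq.~\eqref{eq:affine},
\begin{equation*}
B_{j,k}[B_0]-B_{j,k}[0]=\tfrac12\big(\widehat B_{j,k}[B_0]-\widehat B_{j,k}[-B_0]\big).
\end{equation*}
This expression is linear in $B_0$, and its norm is at most $10n(n+1)$ when $\|B_0\|\le1$.
\end{proof}

\begin{proof}[Proof of \cref{cor:convex}]
The proof of \cref{thm:lower} allows any response $v_i$, and eq.~\eqref{eq:upd} does not depend on the scale of a pair. We may therefore present the pairs to the rule with $\|y_i\|=10^i$. Put $g_k=\sum_{i<k}y_i$, $w_k=\sum_{i<k}s_i$ and $\rho_k=10^{k-1}/2$. For $k\ge1$,
\begin{equation*}
\tfrac{16}{9}\rho_k\le\|g_k\|\le\tfrac{20}{9}\rho_k,\qquad\|w_k-g_k\|\le\tfrac{20}{9}\tau\rho_k.
\end{equation*}
So the balls of radius $\rho_k$ about $g_k$ are disjoint and do not contain $g_0=0$. Let $\chi$ be a smooth radial cutoff with a fixed profile, supported in the unit ball and equal to one near the origin. Define
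\begin{equation*}
f^*(g)=\tfrac12\|g\|^2+\sum_{k\ge1}\chi\Big(\frac{g-g_k}{\rho_k}\Big)(w_k-g_k)^T(g-g_k).
\end{equation*}
Then $\nabla f^*(g_k)=w_k$ for all $k$. Moreover $\|\nabla^2f^*-I\|\le\beta_0\tau$, where $\beta_0$ depends only on the profile. If $\beta_0\tau<1$, the convex conjugate $f$ of $f^*$ is smooth and strongly convex. It satisfies $\nabla f(w_k)=g_k$, and its inverse Hessians are the Hessians of $f^*$.
\end{proof}

\section{Proof of \cref{prop:psd}}
\label{app:psd}
\begin{proof}
Consider any $k\le l-1$ pairs of the stated class, and let $j<k$. Since $d\ge6l$, we can pad with pairs $(y/4,y)$ up to iteration $j+l$. Then $H_{j+l}=H_{j,k}[I/4]$. The earlier vectors do not depend on the appended pairs, so the hypothesis implies $H_{j,k}[I/4]\succeq0$.

Let $u_k=T_{0,k}^Te_1$. For $k\le l-2$, choose $y=y_k=u_k/\|u_k\|$ and $s=s_k=y+\frac72q$, where $q$ is a unit vector orthogonal to $y$. Scale $v=v_k$ so that $v^Ty=1$. Since $H=H_{k,k+1}[I/4]\succeq0$, eq.~\eqref{eq:char} gives
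\begin{equation*}
(s^Tz)^2=(y^THz)^2\le(y^THy)(z^THz)=\tfrac14\|z\|^2\qquad\text{whenever }v^Tz=0.
\end{equation*}
Thus $\xi v=s+p$ for some $\xi$ and some $\|p\|\le\frac12$. Inner products with $y$ and $q$ show that $\frac12\le\xi\le\frac32$ and $v^Tq\ge2$. Consequently $u_{k+1}=\|u_k\|(y-v)$ has norm at least $2\|u_k\|$, and so $\|T_{0,l-1}\|\ge2^{l-1}$. After padding with one pair $(y,y)$, eq.~\eqref{eq:affine} gives
\begin{equation*}
H_l=H_{0,l-1}[I]=H_{0,l-1}[I/4]+\tfrac34T_{0,l-1}^TT_{0,l-1}\succeq\tfrac34T_{0,l-1}^TT_{0,l-1}.
\end{equation*}
Hence $\|H_l\|\ge3\cdot4^{l-2}$.
\end{proof}

\end{document}
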